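# Principal components estimator of weak factors when the noise is Gaussian only a few portfolios at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Onatski (2006) found the asymptotic distribution of the principal components estimator of finitely many weak factors under i.i.d. Gaussian noise, as the panel dimensions $n$ and $T$ grow proportionally. We determine how far the noise assumption can be relaxed along the following scale. Condition G($r$) requires that, given the factors, any $r$ orthonormal linear combinations (portfolios) of the idiosyncratic series be exactly independent Gaussian white noises.

Under G(2), the phase transition and the probability limits are unchanged, as is the $\sqrt T$ rate above the transition. The limit distributions are unchanged if $r\to\infty$, however slowly. For each fixed $r$, we construct a one-factor model whose largest eigenvalue is not asymptotically normal.

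Under G(1), even the first-order theory changes. We find the sharp bound on the largest noise eigenvalue. For one factor and rotation-invariant noise independent of it, we also find the exact worst-case threshold for estimation. When $n=T$, these constants are about 4.351 and 2.581 instead of 4 and 1. Below the threshold, one such noise defeats every estimator. Above it, the correlation of principal components with the factor is uniformly bounded away from zero.

## 1 Introduction

Consider an $n\times T$ panel $X=LF'+\varepsilon$ with $n/T\to c$, in which the cumulative effects $d_1,\dots,d_k$ of the factors stay bounded. Onatski (2006) assumes that $\varepsilon$ has i.i.d. standard normal entries, up to scale, and is independent of $F$. He shows that the principal components estimator of the $j$-th factor is uninformative when $d_j\le\sqrt c$. When $d_j>\sqrt c$, it is inconsistent by an explicit amount and asymptotically normal. He names the noise assumption as a major limitation of these results.

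That assumption specifies the joint law of all $n$ idiosyncratic series. In this paper we specify only the joint law of any $r$ linear combinations of them. Equivalently, we specify the characteristic function of $\varepsilon$ only on matrices of rank at most $r$. These form a set of dimension about $r(n+T)$ in a space of dimension $nT$. Rows and columns may be dependent, and the noise may depend on the factors.

We find three regimes.

* If $r\to\infty$, the eigenvalues and the coefficients of the estimated factors and loadings on the true ones have the same limit distributions as under Gaussian noise.
* If $r\ge2$ is fixed, the probability limits and the $\sqrt T$ rate survive, but normality can fail.
* If $r=1$, the threshold itself moves. For one factor and rotation-invariant noise independent of it, we compute the worst-case threshold. It exceeds $2\sqrt c$, no estimator improves on it, and the transition there is discontinuous.

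The positive results follow from a Cramér–Wold principle for spectra. Suppose that two random matrices have the same rank-two projections and that one of them has Gaussian-type concentration and bounded normalized norm. Then the other obeys the same norm bound, and their unnormalized spectral moments differ by $O_p(1)$.

Our paper is related to several lines of work. The phase transition goes back to Baik, Ben Arous and Péché (2005) and Paul (2007). Bloemendal et al. (2016) and Bao, Ding and Wang (2021) treat noise built from independent non-Gaussian entries. Onatski (2012) allows separable correlation. Benaych-Georges and Nadakuditi (2012) allow any rotation-invariant noise, but assume that its spectrum and norm converge.

The results known to us that derive such convergence under dependence require independent columns (Bai and Zhou (2008), Chafaï and Tikhomirov (2018)), decay of dependence (Alt et al. (2020)), or independent matrix summands (Brailovskaya and van Handel (2024)). G(2) imposes none of these. It is classical that restricted families of projections need not determine a law; see Mitra (1969) for the Wishart law and Cuesta-Albertos, Fraiman and Ransford (2007) in general. To our knowledge, what low-rank projections imply for the spectrum has not been determined before.

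We borrow several ideas. Spherical integrals were used to study spectra by Guionnet and Maïda (2005) and Guionnet and Husson (2020). Inverse square roots of characteristic polynomials, and the contiguity of weak spikes to pure noise, are central to Onatski, Moreira and Hallin (2013). Our second moment calculation is of the kind used by Perry et al. (2018). Bordenave, Chafaï and García-Zelada (2022) exclude outliers by passing to the limit in a random characteristic polynomial. The new point here is that two portfolios determine the expected inverse modulus of that polynomial. This is exactly the power at which a real zero stops being integrable.

Section 2 states the results and Section 3 gives examples. Section 4 contains the main proofs, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Model, assumptions, and main results

We consider a sequence of models
$$X=LF'+\varepsilon,$$
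where $L$ is $n\times k$, $F$ is $T\times k$, and $k$ is fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A'B$. Constants $C$ may change from line to line. Our first assumption collects the conditions of Onatski (2006) on the common component.

**Assumption 1:** *$n/T=c+o(n^{-1/2})$ with $c>0$. The loadings are deterministic, $L'L$ is diagonal, and $L'L=\operatorname{diag}(d_1,\dots,d_k)+o(n^{-1/2})$ with $d_1>\dots>d_k>0$. The factors are either deterministic with $F'F/T=I_k$, or stationary with mean zero and identity covariance. The matrix $\sqrt T(F'F/T-I_k)$ has a centered, possibly degenerate, Gaussian limit.*

**Assumption G($r$):** *For every non-random $n\times r$ matrix $A$ with orthonormal columns, the entries of $A'\varepsilon$ are i.i.d. $N(0,1)$ conditionally on $F$.*

Equivalently,
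$$E\left[e^{i\langle\Omega,\varepsilon\rangle}\mid F\right]=e^{-\|\Omega\|_F^2/2}\quad\text{whenever }\operatorname{rank}\Omega\le r.\tag{1}$$
Onatski's assumption is G($n$). His proofs use the following consequence of it, which we impose only where stated.

**Assumption S:** *$\varepsilon$ is independent of $F$, and $O_1\varepsilon O_2$ has the law of $\varepsilon$ for all orthogonal $O_1,O_2$.*

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $XX'/T$. Let $u_j,v_j$ be the corresponding unit eigenvectors of $XX'$ and $X'X$, signed so that $u_j'L_{\cdot j}\ge0$ and $v_j'F_{\cdot j}\ge0$. The principal components estimator is $\hat F=\sqrt T(v_1,\dots,v_k)$. Put
$$U=L(L'L)^{-1/2},\quad V=F(F'F)^{-1/2},\quad R=U'(u_1,\dots,u_k),\quad Q=(F'F)^{-1}F'\hat F.$$
Let $q$ be the number of $d_j$ above $\sqrt c$, and for $j\le q$ define
$$m(d)=\frac{(d+1)(d+c)}{d},\qquad \bar R_j=\sqrt{\frac{d_j^2-c}{d_j(d_j+c)}},\qquad \bar Q_j=\sqrt{\frac{d_j^2-c}{d_j(d_j+1)}}.$$
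Finally, with $e_j$ the coordinate vectors, let
$$\mathcal S_n=\sqrt T\left(\mu_j-m(d_j),\;R_{\cdot j}-\bar R_je_j,\;Q_{\cdot j}-\bar Q_je_j\right)_{j\le q}.$$

**Theorem 1:** *Let Assumptions 1 and G(2) hold. Then:*

*i) $\mathcal S_n=O_p(1)$.*

*ii) For $q<j\le k$, $\mu_j\xrightarrow{p}(1+\sqrt c)^2$, $R_{\cdot j}\xrightarrow{p}0$ and $Q_{\cdot j}\xrightarrow{p}0$.*

*iii) Suppose in addition that either G($r_n$) holds for some $r_n\to\infty$, or S holds. Then the bounded Lipschitz distance between the law of $\mathcal S_n$ and its law under G($n$) tends to zero.*

Part iii) transfers the normal limits in Theorems 1, 2 and 5 of Onatski (2006). Without S, the condition $r_n\to\infty$ cannot be replaced by any fixed $r$.

**Theorem 2:** *Fix $r\ge1$, and let Assumption 1 hold with $k=1$ and $d_1>\sqrt c$. There is a noise sequence, independent of $F$ and satisfying G($r$), for which no subsequence of $\sqrt T(\mu_1-m(d_1))$ has a normal limit. Its density is at most twice the i.i.d. Gaussian density.*

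We now turn to $r=1$. We take $n\le T$; the other case follows by transposition (Section 3). Define
$$h(t)=t-\log(1+t),\qquad \tau=\inf_{t>0}\frac{t}{1-e^{-h(t)/c}},\qquad d^*=\frac{\tau^2}{\tau+c}.\tag{2}$$

**Theorem 3:** *Let $n\le T$ and $n/T\to c>0$.*

*i) Under G(1), $\|\varepsilon\|^2/T\le1+\tau+o_p(1)$.*

*ii) For each $\alpha\in(0,\tau)$, some noise satisfying G(1) and S has $\|\varepsilon\|^2/T\xrightarrow{p}1+\alpha$.*

**Theorem 4:** *Let $k=1$, $n\le T$ and $n/T\to c>0$. Write $d=d_1$.*

*i) If $d>d^*$ and Assumptions 1, G(1) and S hold, then*
$$\min\left\{(u_1'U)^2,(v_1'V)^2\right\}\ge\frac{\tau}{16(1+\tau)}-o_p(1).$$

*ii) For each $d_0\in(0,d^*)$ there is a noise satisfying G(1) and S with the following property. Fix $d\in(0,d_0]$, and let $L=\sqrt d\,U$ and $F=\sqrt T\,V$, where $U,V$ are uniform unit vectors independent of each other and of $\varepsilon$. Then all unit-vector estimators $\tilde u(X),\tilde v(X)$ satisfy*
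$$E(\tilde u'U)^2\to0,\qquad E(\tilde v'V)^2\to0.$$
*The estimators may use $d$ and the law of the noise.*

Part ii) implies that each estimator fails for some deterministic $L$ and $F$. The constant in i) is not optimized, but it does not depend on $d$. Hence the worst-case correlation jumps at $d^*$, whereas $\bar R_1$ and $\bar Q_1$ vanish continuously at $\sqrt c$.

Our last result is the principle behind Theorem 1. For an $n\times T$ matrix $\varepsilon$, put
$$H_\varepsilon=\frac1{\sqrt T}\begin{pmatrix}0&\varepsilon\\ \varepsilon'&0\end{pmatrix},\qquad K_\varepsilon(\zeta)=(I-\zeta H_\varepsilon)^{-1}.$$

**Theorem 5:** *Let $n,T\to\infty$ with $n/T$ bounded. Let $Z$ be an $n\times T$ random matrix such that, for constants $\beta,\kappa>0$, $\|H_Z\|\le\beta+o_p(1)$ and*
$$E\,e^{t(\psi(Z)-E\psi(Z))}\le e^{\kappa t^2}\tag{3}$$
*for all real $t$ and all real $\psi$ that are 1-Lipschitz in the Frobenius norm. Let $\varepsilon$ be independent of $Z$, and suppose that $A'\varepsilon$ and $A'Z$ have the same law for every $n\times2$ matrix $A$. Then:*

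*i) $\|H_\varepsilon\|\le\beta+o_p(1)$.*

*ii) $\operatorname{tr}(\varepsilon\varepsilon'/T)^j-\operatorname{tr}(ZZ'/T)^j=O_p(1)$ for each positive integer $j$.*

*iii) For non-random unit vectors $a,b\in\mathbb R^{n+T}$ and each $\rho<1/\beta$,*
$$\sup_{|\zeta|\le\rho}\left|a'\left(K_\varepsilon(\zeta)-K_Z(\zeta)\right)b\right|=O_p(T^{-1/2}).$$

Condition (3) holds for every Gaussian $Z$ such that the covariance of $\operatorname{vec}Z$ has bounded norm. Theorem 5 therefore covers heteroskedastic and correlated noise as well. For i.i.d. Gaussian $Z$, it shows that G(2) implies the Marčenko–Pastur law and $\|\varepsilon\|/\sqrt T\xrightarrow{p}1+\sqrt c$.

## 3 Examples and econometric implications

**The class G($r$) is large.** Cut $\varepsilon$ into square blocks of size $r+1$, and fill leftover cells with independent standard normals. Order the blocks arbitrarily. Draw each block from the standard Gaussian law conditioned on the sign of its determinant. The prescribed sign may be any measurable function of $F$ and of the preceding blocks.

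To verify (1), note that each block of a matrix $\Omega$ of rank at most $r$ is singular. It is therefore fixed by some reflection acting on the left. That reflection reverses the determinant of the noise block and preserves its inner product with the block of $\Omega$. Hence conditioning on the sign does not change the law of the inner product, and (1) follows by successive conditioning. Thus G(2) permits about $nT/9$ exact restrictions, which may link distant cells to each other and to the factors.

**The cost of having only G(1).** Transposing the model replaces $(c,d)$ by $(1/c,d/c)$ and preserves (1). For $c>1$, the threshold is therefore $c\,d^*(1/c)$ and the noise bound is $c(1+\tau(1/c))$. Evaluating (2) gives the following approximate values.

| $c$ | Noise edge, G(2) | Sharp noise bound, G(1) | Threshold, G(2) | Threshold, G(1) and S |
|---|---|---|---|---|
| 1/2 | 2.914 | 3.139 | 0.707 | 1.733 |
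| 1 | 4 | 4.351 | 1 | 2.581 |
| 2 | 5.828 | 6.277 | 1.414 | 3.467 |

The last row is the aspect ratio of Onatski's simulations. Gaussian noise satisfies G(1), so Theorem 3 gives $\tau\ge2\sqrt c+c$. It follows that $d^*>2\sqrt c$. Knowing that every single portfolio of idiosyncratic terms is exactly Gaussian white noise thus does not justify the usual threshold.

For $n\le T$ and without S, the threshold for estimating the loadings lies between $d^*$ and $\tau$. Indeed, G(1) gives $U'XX'U/T\xrightarrow{p}1+d$, and interlacing gives $\mu_2\le1+\tau+o_p(1)$. Hence $\mu_1(u_1'U)^2\ge d-\tau-o_p(1)$, while $\mu_1$ is bounded with probability tending to one.

## 4 The proofs

We prove Theorem 5 first, and then Theorems 1 to 4.

### 4.1 Proof of Theorem 5

Write $\zeta=x+iy$ and define
$$\Phi_n(\zeta)=\frac{\det(I-\zeta H_\varepsilon)}{\det(I-\zeta H_Z)},\qquad \xi_n(\zeta)=\sqrt T\,a'\left(K_\varepsilon(\zeta)-K_Z(\zeta)\right)b.$$
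The function $\Phi_n$ is holomorphic and has no zeros off the real axis. The proof has three steps:

*a) Bound $1/|\Phi_n|$ off the real axis, using two portfolios.*

*b) Deduce that $\Phi_n$ is tight on disks of radius less than $1/\beta$.*

*c) Show that its limit points have no zeros.*

Step a) rests on the following lemma.

**Lemma 1:** *For $y\ne0$:*

*i) $E\left[(1+|\xi_n(\zeta)|^2)/|\Phi_n(\zeta)|\right]\le e^{C/y^2}$ if $|\zeta|\le10/\beta$.*

*ii) $\limsup_nE|\Phi_n(\zeta)|^{-1}\le C_\rho$ if $|\zeta|\le\rho<1/\beta$, where $C_\rho$ does not depend on $\zeta$.*

*iii) $P(\Phi_n(it)>4)\le Ct^2$ for $0<t\le1$.*

Multiply the inequality in i) by $e^{-C/y^2}$ and integrate over $|\zeta|\le10/\beta$. The resulting random integral $I_n$ has bounded expectation, so $I_n=O_p(1)$. The function $(1+|\xi_n|^2)/|\Phi_n|$ is subharmonic off the real axis. The sub-mean inequality on disks of radius $|y|/2$ gives, with a larger $C$,
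$$\frac{1+|\xi_n(\zeta)|^2}{|\Phi_n(\zeta)|}\le I_n\,e^{C/y^2}\quad\text{for all non-real }|\zeta|\le5/\beta.\tag{4}$$

For step b) we use a special case of Levinson's log-log theorem (Koosis (1988), Section VII.D.7): *for fixed $A$, the holomorphic functions on an open disk centered at zero that satisfy $|f(x+iy)|\le\exp(A/|y|^3)$ are uniformly bounded on each compact subset.*

Fix $\delta>0$. Choose $t<\min(1,1/\beta)$ and $A_1$ so that $\Phi_n(it)\le4$ and $I_n\le e^{A_1}$ with probability at least $1-\delta$. On this event, $\log|\Phi_n|+A_1+4C/t^2$ is non-negative and harmonic on $\{|\zeta|<5/\beta,\ y>t/2\}$, and it is bounded at $it$. Harnack's inequality gives a non-random $A_2$ such that $\log|\Phi_n(x+i/\beta)|\le A_2$ for $|x|\le1/\beta$.

Now let $0<y\le1/\beta$. Apply Harnack's inequality to $\log|\Phi_n|+A_1+4C/y^2$ on the disk with center $x+i/\beta$ and radius $1/\beta-y/2$. We obtain
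$$\log|\Phi_n(x+iy)|\le\frac4{\beta y}\left(A_1+A_2+\frac{4C}{y^2}\right)\le\frac{A_3}{y^3}.$$
The lower half-plane is covered by conjugation.

Fix $\rho<1/\beta$, and redefine $\Phi_n\equiv1$ on the event $\|H_Z\|\ge1/\rho$, whose probability vanishes. Then $\Phi_n$ is holomorphic on $|\zeta|<\rho$. By the theorems of Levinson and Montel, it is tight for locally uniform convergence on this disk.

For step c), let $\Phi$ be a limit in distribution along a subsequence. Since $\Phi(0)=1$, Hurwitz's theorem excludes non-real zeros. Lemma 1 ii) and Fatou's lemma give $E|\Phi(\zeta)|^{-1}\le C_\rho$ for non-real $\zeta$. A second use of Fatou's lemma extends this bound to real $\zeta$. Therefore
$$\int_{-\rho}^{\rho}\frac{dx}{|\Phi(x)|}<\infty\quad\text{almost surely.}$$
A real zero of the holomorphic function $\Phi$ would make this integral infinite. So $\Phi$ has no zeros.

It follows that, with probability tending to one, $\Phi_n$ has no zeros in any fixed smaller disk. This proves i). The Taylor coefficients of
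$$\log\Phi_n(\zeta)=-\sum_{j\ge1}\frac{\zeta^{2j}}j\left(\operatorname{tr}(\varepsilon\varepsilon'/T)^j-\operatorname{tr}(ZZ'/T)^j\right)$$
are polynomials in those of $\Phi_n$, which proves ii). Finally, (4) and the tightness of $\Phi_n$ give $|\xi_n|^2\le O_p(1)e^{C/y^2}$ on smaller disks. By i), $\xi_n$ is holomorphic there with probability tending to one. Levinson's theorem gives iii). □

### 4.2 Proof of Theorem 1

Put $J=\operatorname{diag}(U,V)$, $M(\zeta)=J'K_\varepsilon(\zeta)J$ and $z=\zeta^{-2}$. For a limiting spectral distribution $\nu$ of $\varepsilon\varepsilon'/T$, supported in $[0,\beta^2]$, define
$$G(z)=\int\frac{d\nu(\lambda)}{z-\lambda},\qquad \underline G(z)=cG(z)+\frac{1-c}z,\qquad \mathcal D(z)=zG(z)\underline G(z),$$
and $M_0(\zeta)=\operatorname{diag}(zG(z)I_k,\ z\underline G(z)I_k)$. The next lemma is the standard finite-rank calculation, as in Benaych-Georges and Nadakuditi (2012).

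**Lemma 2:** *Let Assumption 1 hold. Suppose that $\|H_\varepsilon\|\le\beta+o_p(1)$ and that $M\xrightarrow{p}M_0$ locally uniformly on $|\zeta|<1/\beta$. Let $z_1>\dots>z_q>\beta^2$ be the roots of those equations $d_j\mathcal D(z)=1$ that have a root above $\beta^2$. For all other $z$ with $|z|>\beta^2$,*
$$U'\left(z-\frac{XX'}T\right)^{-1}U\xrightarrow{p}\operatorname{diag}\left(\frac{G(z)}{1-d_j\mathcal D(z)}\right)_{j\le k}.\tag{5}$$
*The same holds with $V$, $X'X$ and $\underline G$. Moreover, $\mu_{q+1}\le\beta^2+o_p(1)$, and for $j\le q$*
$$\mu_j\xrightarrow{p}z_j,\qquad R_{\cdot j}\xrightarrow{p}\sqrt{\frac{G\mathcal D}{|\mathcal D'|}(z_j)}\;e_j,\qquad Q_{\cdot j}\xrightarrow{p}\sqrt{\frac{\underline G\mathcal D}{|\mathcal D'|}(z_j)}\;e_j.$$
*With probability tending to one, these statistics are fixed continuously differentiable functions of $L'L$, $F'F/T$ and the restriction of $M$ to a closed disk.*

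We also use the following consequence of the second and fourth moment formulae for Haar matrices. Let $O=\operatorname{diag}(O_1,O_2)$ have independent Haar blocks, and let $\Psi$ be a non-random matrix with diagonal blocks $\Psi_{11},\Psi_{22}$. Then
$$EJ'O\Psi O'J=\operatorname{diag}\left(\frac{\operatorname{tr}\Psi_{11}}nI_k,\frac{\operatorname{tr}\Psi_{22}}TI_k\right),\qquad \operatorname{Var}(J'O\Psi O'J)_{ij}\le\frac{C\|\Psi\|_F^2}{T^2}.\tag{6}$$

Let $Z$ be i.i.d. standard Gaussian, let $\nu$ be the Marčenko–Pastur law, and let $\beta=1+\sqrt c$, the limit of $\|H_Z\|$. The empirical Stieltjes transform of $ZZ'/T$ equals $G+O_p(T^{-1})+O(|n/T-c|)$, uniformly on $|z|\ge\beta^2+\eta$ for each $\eta>0$ (Bai and Silverstein (2004), Lemma 1.1). By (6) and Cauchy's formula, $J'K_ZJ-M_0=O_p(T^{-1/2})$ locally uniformly.

Apply Theorem 5 conditionally on $F$. Its conclusions hold along every sequence of values of $F$, and therefore hold unconditionally. We obtain $\|H_\varepsilon\|\le\beta+o_p(1)$ and the tightness of
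$$N_n=\sqrt T(M-M_0)$$
on each disk of radius less than $1/\beta$.

For the Marčenko–Pastur law and $z=m(t)$ with $|t|>\sqrt c$,
$$G(z)=\frac1{t+c},\qquad \underline G(z)=\frac1{t+1},\qquad \mathcal D(z)=\frac1t,\qquad z-\beta^2=\frac{(t-\sqrt c)^2}t.$$
The first identity is the analytic continuation of equation (22) of Onatski (2006), and the others follow by algebra. The limits in Lemma 2 are thus $m(d_j)$, $\bar R_je_j$ and $\bar Q_je_j$. The delta method proves i).

For ii), Theorem 5 ii) and interlacing show that the spectral distribution of $XX'/T$ tends to $\nu$. With Lemma 2, this gives $\mu_j\xrightarrow{p}\beta^2$ for $q<j\le k$. Take imaginary parts in (5) at $z=\beta^2+i\eta=m(t)$. For each $l\le k$,
$$R_{lj}^2\le\frac{\eta|G(z)|}{|1-d_l\mathcal D(z)|}+o_p(1)=\frac{|t-\sqrt c|^2}{|t+c|\,|t-d_l|}+o_p(1).$$
The leading term tends to zero with $\eta$, even if $d_l=\sqrt c$. The proof for $Q$ is the same.

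For iii), the delta method expresses $\mathcal S_n$ as a fixed continuous linear function of $N_n$ and $\sqrt T(F'F/T-I_k)$, plus $o_p(1)$. By tightness, it suffices to compare finitely many Taylor coefficients of $N_n$ with their Gaussian counterparts, conditionally on $F$. Each coefficient is a polynomial in the noise whose degree does not depend on $n$.

Suppose that $r_n\to\infty$. Under Gaussian noise the law of these polynomials does not depend on $F$. They are tight, so by hypercontractivity and the Paley–Zygmund inequality all their moments are bounded. They are uniformly Lipschitz on the convex set $\{\|H_Z\|\le\beta+1\}$. By Gaussian concentration, their limit points have sub-Gaussian tails and are determined by their moments. Each monomial in a given joint moment involves a bounded number of rows of the noise. Under G($r_n$), that conditional moment therefore equals its Gaussian value for large $n$. The method of moments, applied along subsequences, finishes this case.

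Suppose that S holds. Realize a Gaussian matrix $Z^*$ with the same Haar singular vectors as $\varepsilon$ and with independent singular values, both sets arranged in decreasing order. Apply (6), given the singular values, to $J'(H_\varepsilon^j-H_{Z^*}^j)J$. Its mean is $O_p(1/T)$ by Theorem 5 ii). Its variance is $o_p(1/T)$, because the two spectra are bounded and have the same limit. The Taylor coefficients of the two versions of $N_n$ therefore differ by $o_p(1)$. □

### 4.3 Proof of Theorem 2

We add to the Gaussian law a signed mixture of weakly spiked laws that $r$ portfolios cannot see. The main issue is to keep the result non-negative.

Write $d=d_1$ and $p=r+1$. Let $E_1$ be a uniform orthonormal $p$-frame in the orthogonal complement of $U$, and let $E_2$ be a uniform orthonormal $p$-frame in $\mathbb R^T$. Let $Z$ be i.i.d. standard Gaussian, with $E_1,E_2,Z,F$ independent. For a $p\times p$ matrix $B$, put
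$$\tilde E_1=E_1+T^{-1/4}Ue_1',\qquad Y_B=\sqrt T\,\tilde E_1BE_2',\qquad \Delta(B)=d^2e_1'(d-BB')^{-1}e_1-d.$$
Let $P_B$ be the law of $Z+Y_B$. By Theorem 5 of Onatski (2006), $\sqrt T(\mu_1-m(d))$ has a limit $N(0,\Sigma)$ when the noise has law $P_0$. Write $\det(\partial)$ for the differential operator $\det(\partial/\partial B_{ij})$.

**Lemma 3:** *There is a closed cube $\mathcal K$ of $p\times p$ matrices, centered at zero, such that:*

*i) $\int(dP_B/dP_0)^2dP_0\le C$ for all $B\in\mathcal K$ and all large $n$.*

*ii) If $B\in\mathcal K$ and the noise has law $P_B$, then $\sqrt T(\mu_1-m(d))\xrightarrow{d}N(m'(d)\Delta(B),\Sigma)$.*

*iii) $\det(\partial)\Delta$ is non-zero at some interior point of $\mathcal K$.*

Let $\varphi\ge0$ be a smooth bump concentrated near that point, and put $\pi=\det(\partial)\varphi$, scaled so that $\int|\pi|=1$. This way of producing invisible perturbations is the one underlying Cuesta-Albertos, Fraiman and Ransford (2007). The Fourier transform of $\pi$ vanishes at all singular matrices. Integration by parts gives $\int\Delta\pi\ne0$.

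Define
$$\ell(\varepsilon)=\int\frac{dP_B}{dP_0}(\varepsilon)\,|\pi(B)|\,dB.$$
This is a mixture of exponentials of affine functions, so it is convex. Also $\int\ell\,dP_0=1$. For a large constant $A$, let $\mathcal E$ be the event that $\ell(Z+Y_B)\le A$ at every vertex $B$ of $\mathcal K$. Lemma 3 i), Cauchy–Schwarz and Markov's inequality give
$$P(\mathcal E^c)\le CA^{-1/2}.\tag{7}$$
By convexity, on $\mathcal E$ the bound $\ell(Z+Y_B)\le A$ holds for all $B\in\mathcal K$. Put
$$P_B^{\mathcal E}(\cdot)=P(Z+Y_B\in\cdot\,,\ \mathcal E),\qquad P^*=P_0+\frac1A\int P_B^{\mathcal E}\,\pi(B)\,dB.$$
We have $\int P_B^{\mathcal E}|\pi(B)|\,dB\le\ell\,1_{\{\ell\le A\}}P_0\le AP_0$. Hence $0\le P^*\le2P_0$.

The event $\mathcal E$ does not depend on $B$. The Fourier transform of $P^*-P_0$ at $\Omega$ therefore equals
$$\frac1A\,E\left[1_{\mathcal E}\,e^{i\langle\Omega,Z\rangle}\int e^{i\sqrt T\langle\tilde E_1'\Omega E_2,B\rangle}\pi(B)\,dB\right].$$
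If $\operatorname{rank}\Omega\le r$, then $\tilde E_1'\Omega E_2$ is singular and the inner integral is zero. So $P^*$ is a probability law that satisfies G($r$) exactly.

Let $\phi$ be the characteristic function of any subsequential limit of $\sqrt T(\mu_1-m(d))$ under $P^*$. By Lemma 3 ii) and (7),
$$e^{\Sigma t^2/2}\phi(t)=1+\frac{\psi(t)}A+O(A^{-3/2}),\qquad \psi(t)=\int e^{itm'(d)\Delta(B)}\pi(B)\,dB.$$
For fixed $t$, the remainder bound does not depend on the subsequence. Every normal characteristic function satisfies $\phi(3t)\phi(t)^3=\phi(2t)^3$. Normality would therefore imply
$$\psi(3t)+3\psi(t)-3\psi(2t)=O(A^{-1/2}).\tag{8}$$

The function $\psi$ is entire and bounded on the real line, and $\psi'(0)\ne0$. Since $3^j+3-3\cdot2^j\ne0$ for $j\ge3$, the left side of (8) vanishes identically only if $\psi$ is a polynomial. That is impossible for a bounded non-constant function. Fix a real $t$ at which the left side is non-zero, and take $A$ large enough to violate (8). □

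### 4.4 Proof of Theorem 3

*Part i).* Let $S=\varepsilon\varepsilon'/T$, with largest eigenvalue $\lambda_1$. Under G(1), $a'Sa$ has the law $\gamma$ of $\chi^2_T/T$ for each unit vector $a$. A net argument gives $\lambda_1\le C$ with probability tending to one. Also $\operatorname{tr}S/n$ has mean one and variance at most $2/T$. It suffices to show that, for each $\eta>0$, the event
$$\mathcal B=\left\{1+\tau+\eta\le\lambda_1\le C,\ \ |\operatorname{tr}S/n-1|\le T^{-1/4}\right\}$$
has vanishing probability.

By (2), there are $t>0$ and $w_0$ with $t/(\tau+\eta)<w_0<1-e^{-h(t)/c}$. Let $a$ be a uniform unit vector independent of $S$, and let $w$ be its squared coordinate along a top eigenvector. Then
$$a'Sa=w\lambda_1+(1-w)a_\perp'Sa_\perp,$$
where $a_\perp$ is uniform in the orthogonal complement and independent of $w$. Uniformly on $\mathcal B$, the variable $a_\perp'Sa_\perp$ has conditional mean $1+o(1)$ and variance $O(1/n)$. Moreover, $P(w\ge w_0)=(1-w_0)^{n/2+o(n)}$. By the Chernoff bound for $\gamma$,
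$$P(\mathcal B)\,(1-w_0)^{n/2+o(n)}\le P(a'Sa\ge1+t)\le e^{-Th(t)/2}.$$
Since $(1-w_0)^c>e^{-h(t)}$, we get $P(\mathcal B)\to0$.

*Part ii).* Fix $-c<\alpha_-<0<\alpha_+<\tau$, and let $N=\lfloor n^{2/3}\rfloor$. Let $\Lambda$ be an $n\times n$ diagonal matrix whose first $N$ entries are equally spaced from $\alpha_-$ to $\alpha_+$. Its other entries share the value, of order $N/n$, that makes $\operatorname{tr}\Lambda=0$. Let $\omega=a'\Lambda a$ for a uniform unit vector $a$, and let $\delta_n=n^{-2/5}$.

**Lemma 4:** $\ \kappa_n\equiv E\exp\left\{\tfrac T2\left(h(\omega)+\delta_n|\omega|\right)\right\}\to1.$

Let $\gamma_1$ be the restriction of $\gamma$ to $|\chi-1|\le\delta_n$. Its mass tends to one. Let $\gamma_2$ be the image of the product of $\gamma_1$ and the law of $\omega$ under $(\chi,\omega)\mapsto\chi(1+\omega)$. The density of $\gamma$ is proportional to $x^{T/2-1}e^{-Tx/2}$. Writing $\chi=x/(1+\omega)$, we obtain
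$$\frac{d\gamma_2}{d\gamma}(x)=E\left[1_{\{|\chi-1|\le\delta_n\}}\exp\left\{\tfrac T2\left(\chi\omega-\log(1+\omega)\right)\right\}\right]\le\kappa_n.$$
Thus $\gamma-\gamma_2/\kappa_n$ is a non-negative measure of vanishing mass.

Draw $(\chi,\tilde\Lambda)$ from the sum of two sub-probability laws. In the first, $\chi$ has law $\gamma_1/\kappa_n$ and $\tilde\Lambda=\Lambda$. In the second, $\chi$ has law $\gamma-\gamma_2/\kappa_n$ and $\tilde\Lambda=0$. With independent Haar matrices $O_1,O_2$, set
$$\varepsilon=\sqrt{T\chi}\;O_1\left[(I+\tilde\Lambda)^{1/2},\,0\right]O_2.\tag{9}$$
For each unit vector $a$, the variable $\|\varepsilon'a\|^2/T$ has law $\gamma_2/\kappa_n+(\gamma-\gamma_2/\kappa_n)=\gamma$. The direction of $\varepsilon'a$ is uniform and independent of its length. So G(1) holds exactly, as does S. Clearly $\|\varepsilon\|^2/T\xrightarrow{p}1+\alpha_+$. □

### 4.5 Proof of Theorem 4

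Let $t_-(d)<0<t_+(d)$ be the roots of $t^2-dt-dc$. The root $t_+$ increases with $d$, and $t_+(d^*)=\tau$. The root $t_-$ decreases with $d$ and lies in $(-c,0)$.

*Part i).* Pass to a subsequence, use Skorokhod's representation, and condition on the singular values of $\varepsilon$. By Theorem 3 i) and its proof, we may assume that $\limsup\|H_\varepsilon\|^2\le1+\tau$ and that the spectral distribution tends to some $\nu$ with mean one. By (6), Lemma 2 applies with $\beta^2=1+\tau$.

Put $t=t_+(d)>\tau$. We have $\mathcal D=G(1-c+czG)$, and Jensen's inequality gives $G(z)\ge1/(z-1)$. Hence $\mathcal D(1+t)\ge(t+c)/t^2=1/d$. The equation $d\mathcal D(z)=1$ therefore has a root $z\ge1+t$. At this root $G\le1/t$, since $G(1-c+czG)$ increases in both $G$ and $z$.

Because $\nu$ has mean one,
$$G-\frac1{z-1}=\int\frac{(\lambda-1)^2\,d\nu}{(z-1)^2(z-\lambda)}.$$
Now $|G'|-G^2$ is the variance of $1/(z-\lambda)$ under $\nu$. It follows that
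$$|G'|-G^2\le\int\left(\frac1{z-\lambda}-\frac1{z-1}\right)^2d\nu\le\frac{1/t-1/(z-1)}{z-1-\tau}\le\frac1{t(z-1)}\le\frac Gt.$$
Thus $|G'|\le2G/t$. Since $c\le1$ and $z\ge t$, also $|\underline G'|\le2\underline G/t$. Hence $|\mathcal D'|/\mathcal D\le4/t$.

Both $G$ and $\underline G$ are at least $1/z$. By Lemma 2, both limiting squared correlations are at least $t/(4z)$. Finally, $d\le t$ and $\sqrt z\le\sqrt{1+\tau}+\sqrt d$, so $z\le4(1+t)$. The resulting bound $t/(16(1+t))$ exceeds $\tau/(16(1+\tau))$.

*Part ii).* Use the noise (9) with $\alpha_-<t_-(d_0)$ and $t_+(d_0)<\alpha_+$. With probability tending to one, $\tilde\Lambda=\Lambda$. Under a flat noise spectrum the factor would create eigenvalues at $1+t_\pm(d)$. We show that the $N$ spread-out noise eigenvalues hide both.

Rotate coordinates so that $W=\varepsilon/\sqrt T$ is rectangular diagonal, with entries $w_j$. These are bounded away from zero, and $U,V$ remain independent and uniform. Put $A=W+\sqrt d\,UV'$. Let $u,v$ be unit vectors with $Av=su$ and $A'u=sv$, where $s\ge0$. We claim that
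$$|U'u|+|V'v|=o_p(1)\quad\text{uniformly over all such }(s,u,v).\tag{10}$$
Fix a closed interval $\mathcal I\subset(\alpha_-,\alpha_+)$ containing $t_\pm(d)$ in its interior.

Suppose first that $s^2-1\in\mathcal I$. Adding the $j$-th coordinates of the two singular vector equations gives
$$\sqrt d\left(U_j\,V'v+V_j\,U'u\right)=(s-w_j)\left(u^{(j)}+v^{(j)}\right),\qquad j\le n,\tag{11}$$
where $u^{(j)},v^{(j)}$ denote coordinates. Split the first $N$ indices into consecutive groups with sizes between $l=\lfloor n^{1/6}\rfloor$ and $2l$. Represent $U,V$ as normalized Gaussian vectors. Exponential concentration and a union bound show that, with probability tending to one, the Gram matrix of $(U_j)$ and $(V_j)$ over every group is at least $\frac l{2T}I_2$.

In some group, all $|s-w_j|\le Cl/N$. Squaring (11) and summing over that group gives
$$(U'u)^2+(V'v)^2\le CTl/N^2=O(n^{-1/6}).$$

Suppose next that $s^2-1\notin\mathcal I$. Put $Y=WV$ and $\Gamma=AA'-I$. Elementary moment calculations give $\|Y\|^2\xrightarrow{p}c$, and show that $U'Y$, $\|(WW'-I)U\|$ and $\|(WW'-I)Y\|$ are $o_p(1)$. Up to errors of norm $o_p(1)$, therefore,
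$$\Gamma U=dU+\sqrt d\,Y,\qquad \Gamma Y=c\sqrt d\,U.$$
So $\Gamma^2-d\Gamma-dcI$ maps both $U$ and $Y$ to vectors of norm $o_p(1)$. Its eigenvalue at $u$ is bounded away from zero. Hence $U'u$ and $Y'u$ are uniformly $o_p(1)$. Also $s=\|A'u\|\ge\min_jw_j-\sqrt d\,|U'u|$ and $sV'v=\sqrt d\,U'u+Y'u$. This proves (10), and shows that $A$ has rank $n$ with probability tending to one.

If $T>n$, we must also treat the kernel of $A$. Write $\mathcal P_{\mathcal V}$ for the projection on a subspace $\mathcal V$, and $W^+$ for the pseudoinverse. If $Av=0$, then
$$V'v\left(1+\sqrt d\,V'W^+U\right)=V'\mathcal P_{\ker W}v.$$
Here $V'W^+U=o_p(1)$ and $E\|\mathcal P_{\ker W}V\|^2=(T-n)/T$. Consequently,
$$\|\mathcal P_{\ker A}V\|^2/(T-n)=O_p(1/T).\tag{12}$$

Return to the original coordinates. The joint law of $(X,U,V)$ is invariant under $O(n)\times O(T)$. The conditional law of $(U,V)$ given $X$ is thus invariant under the stabilizer of $X$, which rotates each singular subspace separately. For any unit-vector estimator,
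$$E(\tilde v'V)^2=E\sum_{\mathcal V}\frac{\|\mathcal P_{\mathcal V}\tilde v\|^2\|\mathcal P_{\mathcal V}V\|^2}{\dim\mathcal V}\le E\max_{\mathcal V}\frac{\|\mathcal P_{\mathcal V}V\|^2}{\dim\mathcal V},$$
where $\mathcal V$ runs over the eigenspaces of $X'X$. The right side tends to zero by (10), (12) and bounded convergence. The argument for $\tilde u$ is the same. □

## 5 Conclusion

We have located the limits of the Gaussian weak-factor theory on the scale G($r$). Two portfolios suffice for its probability limits and rates, and one does not. A slowly growing number suffices for its limit distributions, and without rotation invariance no fixed number does. With one portfolio, one factor and Assumption S, the worst-case threshold is exactly $d^*$, and principal components attain it.

Two questions remain open. Our positive results use exact equality of the portfolio distributions, and we do not know how much approximation error they tolerate. Also, under G(1) without S, we have only placed the threshold for the loadings between $d^*$ and $\tau$.

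## 6 Appendix

**Proof of Lemma 1:** Let $\Pi(\zeta)=\prod_j(1-\zeta h_j)^{-1/2}$, where $h_j$ are the eigenvalues of $H_\varepsilon$ and the branches are principal. Let $g=(g_1',g_2')'$ be standard Gaussian in $\mathbb R^{n+T}$. Diagonalizing $H_\varepsilon$ gives, for real $t$,
$$\Pi(it)=E_g\,e^{itg_1'\varepsilon g_2/\sqrt T},\qquad \Pi(it)K_\varepsilon(it)=E_g\left[gg'e^{itg_1'\varepsilon g_2/\sqrt T}\right].$$
Call $\Pi$ and the entries of $\Pi K_\varepsilon$ basic functions. A product of at most two basic functions at imaginary arguments is a weighted average of $e^{i\langle\Omega,\varepsilon\rangle}$ over matrices $\Omega$ of rank at most two. Its expectation does not change when $\varepsilon$ is replaced by a copy of $Z$.

For fixed $n$, basic functions have non-random bounds on compact subsets of $\mathbb C\setminus\mathbb R$, because $|1-\zeta h_j|\ge|y|/|\zeta|$. Analytic continuation in each argument extends the equality of expectations to all non-real arguments.

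Given $Z$, each of
$$|\Phi_n(\zeta)|^{-1},\qquad |\xi_n(\zeta)|^2|\Phi_n(\zeta)|^{-1},\qquad \left(\Phi_n(it)^{-1/2}-1\right)^2$$
is a linear combination of such products. For the first two, the arguments are $\zeta$ and $\bar\zeta$. To bound their expectations, we may therefore assume that $\varepsilon$ is an independent copy of $Z$.

As functions of $\varepsilon$, the quantities $\log|\det(I-\zeta H_\varepsilon)|$ and $\sqrt T\,a'K_\varepsilon b$ have gradients bounded by $C|\zeta|\|K_\varepsilon\|$ and $C|\zeta|\|K_\varepsilon\|^2$. Since $\|K_\varepsilon\|\le|\zeta|/|y|$, (3) gives $E|\Phi_n|^{-2}\le e^{C/y^2}$ and $E|\xi_n|^4\le C/y^8$. Cauchy–Schwarz proves i).

For ii), fix $\beta'\in(\beta,1/\rho)$. On the convex set $\{\|H_\varepsilon\|\le\beta'\}$ we have $\|K_\varepsilon\|\le1/(1-\rho\beta')$. The log-determinant is Lipschitz there, with a constant independent of $\zeta$. Extend it to all matrices with the same constant. Then (3) bounds by $C_\rho$ the contribution of the event that both matrices lie in the set. The complement contributes $o(1)$, by Cauchy–Schwarz and the bound on $E|\Phi_n|^{-2}$.

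For iii), $\|K_\varepsilon(it)\|\le1$, so $E\Phi_n(it)^{-1}\le e^{Ct^2}$. Jensen's inequality gives $E\Phi_n(it)^{-1/2}\ge1$. Hence $E(\Phi_n(it)^{-1/2}-1)^2\le Ct^2$. This bound also holds for the original $\varepsilon$, and Chebyshev's inequality applies. □

**Proof of Lemma 2:** Put $\Theta=(L'L)^{1/2}(F'F/T)^{1/2}$ and $\Xi=\begin{pmatrix}0&\Theta\\ \Theta'&0\end{pmatrix}$. Then $H_X=H_\varepsilon+J\Xi J'$, and
$$\frac{\det(I-\zeta H_X)}{\det(I-\zeta H_\varepsilon)}=\det(I-\zeta M\Xi),\qquad J'K_XJ=(I-\zeta M\Xi)^{-1}M.\tag{13}$$
The first expression tends to $\prod_j(1-d_j\mathcal D(z))$. By Hurwitz's theorem the zeros of this limit are real. They are simple, because the $d_j$ are distinct and $\mathcal D'<0$ on $(\beta^2,\infty)$. Hurwitz's theorem also gives the claims on the eigenvalues.

The diagonal blocks of the second identity give (5) and its analog for $V$. Integrate the left side of (5), and $z$ times it, over a small fixed circle around $z_j$, and divide by $2\pi i$. This gives $R_{\cdot j}R_{\cdot j}'$ and $\mu_jR_{\cdot j}R_{\cdot j}'$. By (13), both are smooth functions of $(M,\Theta)$.

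The limit of $R_{\cdot j}R_{\cdot j}'$ is the residue $e_je_j'\,G(z_j)/(d_j|\mathcal D'(z_j)|)$, and $1/d_j=\mathcal D(z_j)$. Since $R_{jj}$ has a positive limit, $R_{\cdot j}$ and $\mu_j$ are smooth functions too. The same argument applies to $V'v_j$, and $Q_{\cdot j}=(F'F/T)^{-1/2}V'v_j$. □

**Proof of Lemma 3:** i) Let stars denote an independent copy of the frames. The second moment equals $E\exp\langle Y_B,Y_B^*\rangle$, and
$$\langle Y_B,Y_B^*\rangle\le\tfrac T2\|B\|^2\left(\|E_1'E_1^*+T^{-1/2}e_1e_1'\|_F^2+\|E_2'E_2^*\|_F^2\right).$$
The finitely many entries of $\sqrt T\,E_1'E_1^*$ and $\sqrt T\,E_2'E_2^*$ are uniformly sub-Gaussian. Hölder's inequality gives i) if $\mathcal K$ is small. We also take $\|B\|^2<\sqrt c$ on $\mathcal K$.

ii) Let $\theta^2=L'L\,F'F/T$. The data divided by $\sqrt T$ equal $Z/\sqrt T$ plus the signal $\Gamma=\theta UV'+\tilde E_1BE_2'$. Since $E_2'V=O_p(T^{-1/2})$, the matrix $\Gamma\Gamma'$ in the basis $(U,E_1)$ has the following blocks:

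* the upper left entry is $\theta^2+T^{-1/2}e_1'BB'e_1+O_p(T^{-3/4})$;
* the off-diagonal column is $T^{-1/4}BB'e_1+O_p(T^{-1/2})$;
* the lower right block is $BB'$.

By the Schur complement formula, its top eigenvalue is
$$\hat d=\theta^2+T^{-1/2}\Delta(B)+o_p(T^{-1/2}).$$
Its other eigenvalues tend to those of $BB'$.

Condition on $\Gamma$, and apply (13) with noise $Z$ and the singular value decomposition of $\Gamma$. The law of $M$ does not depend on $\Gamma$. In $I-\zeta M\Xi$, the blocks linking the leading singular pair to the others are $O_p(T^{-1/2})$. The block of the other pairs has a bounded inverse near $z=m(d)$. A second Schur complement shows that $\mu_1$ is within $O_p(1/T)$ of the top eigenvalue of a Gaussian one-factor model of strength $\hat d$. By Lemma 2, changing the strength from $\theta^2$ to $\hat d$ shifts that eigenvalue by $m'(d)(\hat d-\theta^2)+o_p(T^{-1/2})$. This proves ii).

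iii) Let
$$\mathcal G=\left(\sqrt d\,I_{2p}-\begin{pmatrix}0&B\\ B'&0\end{pmatrix}\right)^{-1}.$$
Then $\Delta=d^{3/2}\mathcal G_{11}-d$ and
$$\partial\mathcal G/\partial B_{ij}=\mathcal G\left(e_ie_{p+j}'+e_{p+j}e_i'\right)\mathcal G.$$
Take $B=bI_p$ with $b>0$ small. Then $\mathcal G$ has positive entries within each index pair $\{i,p+i\}$, and zero entries between pairs.

For a permutation $\sigma$, the derivative of $\mathcal G_{11}$ in $B_{1\sigma(1)},\dots,B_{p\sigma(p)}$ is a sum of non-negative terms. There is one term for each ordering and orientation of the edges $\{i,\sigma(i)\}$. A term is positive exactly when these edges form a closed walk from vertex 1. Such a walk exists if and only if $\sigma$ is a $p$-cycle. All $p$-cycles have the same sign, so no cancellation occurs in $\det(\partial)\Delta$. □

**Proof of Lemma 4:** Let $g$ be standard Gaussian in $\mathbb R^n$. Its length is independent of its direction. Jensen's inequality, $\operatorname{tr}\Lambda=0$ and $\operatorname{tr}\Lambda^2\le CN$ give
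$$Ee^{sn\omega}\le Ee^{sg'\Lambda g}\le e^{CNs^2}$$
for $|s|$ below a fixed constant. Hence, for some $c_1>0$,
$$P(|\omega|>t)\le2e^{-f_n(t)},\qquad f_n(t)=c_1\min(n^{4/3}t^2,\ nt).\tag{14}$$
Write $\mathcal X=\frac T2(h(\omega)+\delta_n|\omega|)\ge0$, and recall that $h(\omega)\le\omega^2$ for $|\omega|\le1/2$. We split the expectation into three ranges.

On $|\omega|\le n^{-5/8}$, we have $\mathcal X\le Cn^{-1/40}$. This range contributes at most $1+o(1)$.

Fix a small $t_0>0$. If $n^{-5/8}\le t\le t_0$ and $n$ is large, then $\mathcal X\le f_n(t)/2$ on $t<|\omega|\le2t$. By (14), each of the $O(\log n)$ dyadic shells contributes at most $2\exp(-c_1n^{1/12}/2)$.

It remains to treat $|\omega|>t_0$. Let $w$ be the sum of squares of the first $N$ coordinates of $a$. Then $\alpha_-w-o(1)\le\omega\le\alpha_+w+o(1)$, so $w\ge w_1$ for some fixed $w_1>0$. For $0<w<1$, definition (2) and the inequality $c\le1$ give
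$$h(\alpha_+w)<h(\tau w)\le-c\log(1-w),\qquad h(\alpha_-w)<-\log(1-cw)\le-c\log(1-w).$$
The left sides stay bounded as $w\to1$. By continuity and the convexity of $h$, there is $\eta>0$ such that
$$h(\omega)\le-(1-\eta)c\log(1-w)+o(1)\quad\text{uniformly on }w\ge w_1.$$
The variable $w$ is Beta$(N/2,(n-N)/2)$, with density at most $e^{o(n)}(1-w)^{(n-N)/2-1}$. This range therefore contributes at most $e^{o(n)}(1-w_1)^{\eta n/4}\to0$. Since $\kappa_n\ge1$, the lemma follows. □
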